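# Blind Compressed Sensing from Undersampled k-Space Using Sparsifying Transforms with Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing reconstructs an image while learning, from the same undersampled data, a transform that sparsifies its overlapping patches. It works well in MRI, but its guarantees there concern critical points rather than the true image. In this work, we prove recovery guarantees for a single image, an unknown transform, and plain random Fourier samples. We show that variable density sampling preserves the sparsification error of all filters and all $k$-sparse codes at once. For a broad class of $p$-pixel images, this takes $O(k\log^4p)$ samples, the classical count when the transform is known. We then give algorithms that need no initial guess, and whose error is within a constant factor of the sparsification error of the best filter bank for the true image. One runs in polynomial time, with a sampling overhead nearly linear in the patch size. Another has no such overhead, converges linearly, and runs in polynomial time for each fixed patch size. No incomplete mask recovers all images. Nevertheless, a third algorithm applies to every image at a fixed undersampling factor, and is accurate outside a number of frequencies that does not grow with the image size.

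## 1. Introduction

Several successful methods for accelerated magnetic resonance imaging (MRI) learn a sparse model from the very scan that they reconstruct. Such a method could fit its model to a wrong image. In this work, we give conditions that rule this out, and algorithms that provably find the right image. We first review the model and the known guarantees, and then describe our contributions.

### 1.1. Transform-Based Blind Compressed Sensing

Let the columns of $X\in\mathbb C^{n\times p}$ be the overlapping $n$-pixel patches of a $p$-pixel image $x$. The transform model asks that $WX$ be close to a matrix $B$ with at most $s$ nonzeros, for some square $W$. Ravishankar and Bresler [17] estimate $x$, $W$ and $B$ jointly from undersampled Fourier (k-space) data by block coordinate descent. They prove convergence to the set of critical points. They also show that in the error-free case the true image is *a* global minimizer. They leave open when it is the only one, and when an algorithm finds it.

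Two features put these questions outside standard compressed sensing theory. First, the experiments in [17] use $s\approx2p$, so a sample count proportional to $s$ says nothing. Second, a plane wave has one nonzero coefficient per patch in a suitable transform, and yet it is invisible unless its frequency is sampled. Fourier sampling therefore has no restricted isometry property on the model.

### 1.2. Earlier Guarantees

Gleichman and Eldar [8] proved uniqueness for blind compressed sensing under structural constraints on the basis. Silva et al. [21] and Aghagolzadeh and Radha [1] use a separate sensing matrix for each block, which k-space sampling does not provide. For fully observed data, there are local convergence results for transform learning [18] and guarantees for improper dictionary learning [11].

The closest results concern a single unknown filter. Saligrama and Zhao [20] recover a constant-order autoregressive process, driven by well-separated spikes, from random Toeplitz measurements. Like us, they use the fact that filtering commutes with the measurements. The guarantee of Ling and Strohmer [14] needs a sample count proportional to the product of the sparsity and the number of unknown parameters. Lee et al. [13] obtain near-optimal counts for spectrally flat signals in Gaussian dictionaries, and their algorithm needs peaked coefficients. Sun and Donoho [22] recover an inverse filter from fully sampled data with a Bernoulli–Gaussian input, given an initial approximation. We know of no earlier recovery guarantee for an unknown patch transform and Fourier samples of one image.

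### 1.3. Contributions

#### 1.3.1. Highlights

Each row of $W$ is a filter [16]. Our sample counts depend on the sparsity $k$ of one filter output, which is at most $s/n$ for the sparsest row.

- **Undersampling preserves the learning problem** (Theorem 4.3). The sparsification error of every filter with every $k$-sparse code can be read from the samples within a factor $1\pm\varepsilon$. For piecewise polynomial images with stationary textures, $O(k\log^4p)$ samples suffice.
- **Uniqueness and error bounds for the formulations of [17]** (Corollary 4.5). The residuals of any candidate bound its error at the frequencies seen by its sparse rows. A zero-residual solution is correct outside fewer than $2\sqrt{np}$ frequencies, which it identifies itself.
- **Algorithms that compete with the best filter bank** (Theorems 4.6 and 4.7). They assume no distribution for the sparse codes, no separation of their nonzeros, and no initial transform.
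- **A guarantee for every image** (Theorem 4.9). It holds at a fixed undersampling factor, outside a bounded number of frequencies. Some exception is unavoidable (Proposition 2.1).

#### 1.3.2. Scope

We do not prove that the algorithms of [17] reach a global minimizer. We bound the error of their output, and prove global guarantees for different algorithms. Two of these take time exponential in the patch size and are mainly of theoretical interest. Our masks sample frequencies independently, and the exact recovery results give undersampling only when $k\lesssim p/\log^4p$. We report no experiments.

### 1.4. Organization

Section 2 gives the formulations and the obstructions to uniqueness. Section 3 presents the algorithms and their costs, and Section 4 states the recovery results. Section 5 concludes. The main proofs are in the Appendix.

## 2. Problem Formulations

### 2.1. Images, Filters and Measurements

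Images are complex functions on $\mathbb Z_M^2$, and $p=M^2$. The patch window is $\mathcal P=\{0,\dots,\ell-1\}^2$, with $2\le\ell\le M$ and $n=\ell^2$. The $j$th column of $X$ is $P_jx=(x_{j-t})_{t\in\mathcal P}$. A *filter* is a vector $w\in\mathbb C^{\mathcal P}$. If $w_i$ is the $i$th row of $W$, then the $i$th row of $WX$ is the circular convolution $w_i*x$.

We write $\hat x=Fx$ for the unitary discrete Fourier transform, and $\tilde w(\omega)=\sum_tw_te^{-2\pi\mathrm i\,\omega\cdot t/M}$. Then $\widehat{w*x}=\tilde w\hat x$ and $|\tilde w|\le\sqrt n\|w\|$, and the average of $|\tilde w|^2$ is $\|w\|^2$. Frequency coordinates lie in $[-M/2,M/2]$, and $|\omega|=\max(|\omega_1|,|\omega_2|)$.

Unmarked norms are Euclidean or spectral. The operator $H_k$ keeps $k$ entries of largest modulus, and $\sigma_k(v)=\|v-H_k(v)\|$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

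The mask $\Omega$ contains each frequency independently with probability $q(\omega)$, and $\delta=\min q>0$. The weighted measurements are
$$y=Ax+e,\qquad Az=\big(q(\omega)^{-1/2}\hat z(\omega)\big)_{\omega\in\Omega},$$
where the noise $e$ is arbitrary. For every filter $w$ and code $b\in\mathbb C^p$,
$$\tilde wy-Ab=A(w*x-b)+\tilde we, \tag{2.1}$$
with entrywise products. The left side is computable from the data.

### 2.2. Transform-Based Formulations

For noiseless data, and omitting a bound on $\|x'\|$, the first formulation of [17] is
$$(\mathrm P1)\quad\min_{x',W,B}\ \nu\|F_\Omega(x'-x)\|^2+\|WX'-B\|_F^2+\lambda\big(\tfrac12\|W\|_F^2-\log|\det W|\big)\quad\text{s.t. }\|B\|_0\le s .$$
Here $X'$ is the patch matrix of $x'$, and $F_\Omega$ consists of the sampled rows of $F$. Problem (P2) replaces the last term by the constraint that $W$ be unitary.

The next proposition shows that once $s\ge p$, no incomplete mask gives uniqueness for all images.

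**Proposition 2.1.** *Let $\omega_0\notin\Omega$ and $\chi_j=e^{2\pi\mathrm i\,\omega_0\cdot j/M}$.*

*(i) The images $0$ and $\chi$ have the same measurements, and some unitary transform gives $\chi$ one nonzero per patch.*

*(ii) If $\ell$ divides $M$, there are images $x\ne x'$ with the same measurements and a unitary $W'$ such that $X=W'X'$. Every row of this matrix has exactly $p/n$ nonzeros.*

*Proof.* Let $f=P_0\chi/\sqrt n$, so that $P_j\chi=\sqrt n\,\chi_jf$. For (i), take a unitary matrix with first row $f^H$. For (ii), let $x$ equal $\chi$ on $\ell\mathbb Z_M^2$ and vanish elsewhere. Each patch of $x$ has one nonzero entry, and $f^HP_jx=\chi_j/\sqrt n$. Hence $x'=x-\frac2n\chi$ satisfies $P_jx'=(I-2ff^H)P_jx$. Take $W'=I-2ff^H$. ∎

In (i), all the sparse filters miss one frequency. In (ii), they miss none, but the image hides a spectral line. We handle the first obstruction through the formulation, and the second through the sampling density.

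### 2.3. A Filter Bank Formulation

Fix $\kappa\ge1$ and a set $\Theta$ that contains all unsampled frequencies. A *bank* is a finite family of filters $\{w_i\}$, and its *response* is $\gamma=\sum_i|\tilde w_i|^2$. The bank is *$\kappa$-admissible* if $\gamma\ge1$ on $\Theta$ and $\gamma\le\kappa^2$ everywhere. These are frame bounds of the kind used in [16], and they imply $\sum_i\|w_i\|^2\le\kappa^2$. The unit impulse alone is an admissible bank. We consider
$$(\mathrm{FB})\quad\min_{\{w_i,b_i\}}\ \rho^2=\sum_i\|\tilde w_iy-Ab_i\|^2\quad\text{s.t. }\|b_i\|_0\le k,\ \ \{w_i\}\text{ is }\kappa\text{-admissible},$$
and call $\rho$ the *misfit*. Our benchmark is the error of an oracle that sees the whole image and picks the best bank:
$$\mathcal E_k(x)=\inf_{\{w_i\}\ \kappa\text{-admissible}}\Big(\sum_i\sigma_k(w_i*x)^2\Big)^{1/2}.$$

If the filters with $k$-sparse outputs have no common zero in $\Theta$, then $\mathcal E_k(x)=0$ for large enough $\kappa$. If they have a common zero at an unsampled frequency, then adding that plane wave changes neither the data nor those outputs.

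To connect this with (P2), call a row of $W$ *light* if the corresponding row of $B$ has at most $k$ nonzeros. Let $W$ be unitary, let $\|B\|_0\le\beta nk$, and let $\gamma$ be the response of the light rows. At most $\beta n$ rows are not light, so $n-\gamma$ is nonnegative with average at most $\beta n$. Therefore
$$\gamma\ge n/2\ \text{ on at least }(1-2\beta)p\text{ frequencies}. \tag{2.2}$$
If these frequencies include $\Theta$, then $\mathcal E_k(x)\le\sqrt{2/n}\,\|WX-B\|_F$ with $\kappa=\sqrt2$.

## 3. Algorithms and Properties

### 3.1. Common Steps

#### 3.1.1. Sparse Coding Step

For a filter $w$ and sparsity level $K$, we use iterative hard thresholding [2]:
$$b^0=0,\qquad b^{l}=H_K\big(b^{l-1}+A^H(\tilde wy-Ab^{l-1})\big). \tag{3.1}$$

#### 3.1.2. Weighting Step

Given a finite list of filter–code pairs $(u_a,b_a)$, we choose weights $c_a\ge0$ that minimize $\sum_ac_a\|\tilde u_ay-Ab_a\|^2$, subject to $\{\sqrt{c_a}u_a\}$ being $2\kappa$-admissible. This is a linear program. Responses lie in a real space of dimension at most $(2\ell-1)^2<4n$, so an extreme optimal point has at most $4n$ nonzero weights. We take such a point and return the pairs $(\sqrt{c_a}u_a,\sqrt{c_a}b_a)$.

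#### 3.1.3. Image Update Step

Given a bank and its codes, we set
$$\hat x'(\omega)=\sqrt{q(\omega)}\,y(\omega)\ \text{ on }\Omega,\qquad\hat x'(\omega)=\frac{\sum_i\overline{\tilde w_i(\omega)}\,\hat b_i(\omega)}{\gamma(\omega)}\ \text{ off }\Omega. \tag{3.2}$$
This is the MRI update of [17] with infinite data weight.

### 3.2. Algorithms

#### 3.2.1. Greedy Log-Determinant Descent

Fix an accuracy $\zeta\in(0,1]$, and let $\lambda=\zeta^2\|y\|^2$. (If $y=0$, we return $0$.) Define the matrix $Y$ by $Yw=\tilde wy$, and let $a_j$ be the columns of $A$. For a set $S$ of pixels, let $\Pi_S$ project onto the orthogonal complement of $\{a_j:j\in S\}$, and put
$$\Sigma_S=Y^H\Pi_SY+\lambda I .$$
Minimizing $\rho^2+\lambda\|W\|_F^2-2\log|\det W|$ over square $W$ and codes supported on $S$ gives $n+\log\det\Sigma_S$. The first algorithm thus descends on an analogue of (P1).

**Algorithm B1.**

1. Start with $S=\emptyset$. While some pixel $j$ satisfies $\det\Sigma_{S\cup\{j\}}\le(1-\frac1{16k})\det\Sigma_S$, add it to $S$.
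2. Find a $\kappa$-admissible bank that minimizes $\sum_iw_i^H\Sigma_Sw_i$. This is a semidefinite program in $\sum_iw_iw_i^H$.
3. Fit codes supported on $S$ by least squares, and apply (3.2).

Step 1 is a regularized form of rank-aware matching pursuit [5]. Its analysis uses a determinant argument like that for outlier removal in [6].

#### 3.2.2. Randomized Filter Search

The second algorithm lets each filter have its own support. It samples pixels in the hope of missing that support, as in robust subspace recovery [10]. It needs $k\ge2n$ and a positive bound $r_0\ge\|x\|$.

**Algorithm B2.** Start with $x^0=0$ and a list containing the unit impulse with the zero code. For $t=0,1,\dots$, set $r=2^{-t}r_0$ and do the following.

1. Repeat $\lceil(t+1)(2n\kappa)^{Cn}\log p\rceil$ times:
   - Put each pixel in a set $T$ independently with probability $\theta=n/k$, and define
   $$Q(d)=\|d\|^2+\frac1{\theta r^2}\sum_{j\in T}|(d*x^t)_j|^2 .$$
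   - Draw a filter $u$ uniformly from the ellipsoid $\{Q\le144n\}$.
   - Run $\lceil t+C\log(2n\kappa)\rceil$ steps of (3.1) for $u$ with $K=10k$. Add the resulting pair to the list.
2. Apply the weighting step to the whole list. Obtain $x^{t+1}$ from (3.2).

#### 3.2.3. Filter Search with Held-Out Samples

The third algorithm is for noiseless data. It uses fresh samples in each step, as in [9], and cross validation, as in [24]. Here $\Theta$ is fixed in advance and its complement is fully sampled. Put
$$\eta=\frac{\zeta}{4\kappa\sqrt n},\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad\delta_0=C\,\frac kp\log\frac{ep}k ,$$
and assume $\delta_0\le1$. The rest of the mask is the union of independent uniform masks $\Omega_0,\dots,\Omega_J$ of density $\delta_0$.

**Algorithm B3.**

1. For each $u$ in a fixed $\eta$-net of the unit sphere of filters, of size at most $(3/\eta)^{2n}$, run $J$ steps of (3.1) with $K=k$. Step $l$ uses only $\Omega_l$.
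2. Apply the weighting step, computing misfits on $\Omega_0$ only.
3. Keep the measured frequencies, and fill in the others by (3.2).

### 3.3. Computational Cost

As in [17], we assume exact arithmetic and exact solutions of the convex subproblems. Solving them to within a constant factor only changes our constants.

Algorithm B1 adds at most $16nk\log(1+\zeta^{-2})$ pixels, so its cost is polynomial in $n$, $p$ and $\log(\kappa/\zeta)$. The first $t$ iterations of Algorithm B2 cost $(2n\kappa)^{O(n)}\operatorname{poly}(p,t)$. Algorithm B3 costs $(2n\kappa/\zeta)^{O(n)}\operatorname{poly}(p)$.

## 4. Recovery Results

### 4.1. Preliminaries

Let $D=A^HA-I$. The following property replaces the restricted isometry property. It concerns one image, but all filters and codes.

**Definition 4.1.** The operator $A$ is a *$(k,\varepsilon)$-blind isometry for $x$* if every vector $u=w*x-b$ with $\|b\|_0\le k$ satisfies
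$$\big|\|Au\|^2-\|u\|^2\big|\le\varepsilon\|u\|^2,\qquad\|H_{2k}(Du)\|\le\varepsilon\|u\| .$$

The next quantity detects the hidden lines of Proposition 2.1(ii). Let $\operatorname{clip}(z)=z/\max(1,|z|)$, applied entrywise.

**Definition 4.2.** The *clipped spectrum* of $x$ is
$$\psi(\omega)=\sup_{w\in\mathbb C^{\mathcal P}}\big|\big(F\operatorname{clip}(w*x)\big)(\omega)\big|^2 .$$

It does not depend on the scale of $x$, and it is at most $p$.

### 4.2. Main Results

**Theorem 4.3.** *Let $x$ be any image, $k\ge1$ and $0<\varepsilon\le1/8$. Suppose that for all $\omega$,*
$$q(\omega)\ge\min\Big\{1,\ \frac C{\varepsilon^2}\Big(\frac{k\log^4p}p+\frac{n\,\psi(\omega)\log p}k\Big)\Big\}. \tag{4.1}$$
*Then, with probability at least $1-p^{-2}$, $A$ is a $(k,\varepsilon)$-blind isometry for $x$.*

By (2.1), the noiseless objective of (FB) is then within a factor $1\pm\varepsilon$ of the fully sampled objective $\sum_i\|w_i*x-b_i\|^2$ at every feasible point. The first term in (4.1) is the classical density for a known transform [19, 7]. The second is the price of blindness, which the next result bounds.

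A random image has *range* $R$, an integer in $[1,M]$, if any collection of patches whose positions are pairwise at $\ell_\infty$ distance at least $R$ is independent. Deterministic images have range 1. The *variation* of the image is
$$\Lambda=\sup_w\operatorname{TV}\big(\mathbb E\operatorname{clip}(w*x)\big),$$
where TV sums the moduli of all horizontal and vertical differences.

**Proposition 4.4.** *If $x$ has range $R$ and variation $\Lambda$, then with probability at least $1-p^{-2}$,*
$$\psi(\omega)\le C\big(R^2n\log p+\Lambda^2/|\omega|^2\big)\quad\text{for all }\omega\ne0 .$$
*Suppose also that the image is divided into regions, on each of which it is a polynomial of degree at most $d$ plus a stationary random field. Then $\Lambda\le C(d+1)N_\partial$, where $N_\partial$ counts the patches that wrap around or meet two regions.*

For a fixed piecewise smooth partition of the field of view, $N_\partial=O(\sqrt{np})$. The textures may have arbitrary distributions.

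Whenever
$$k\ge\max\big(Rn\sqrt p,\ \sqrt n\,\Lambda\big), \tag{4.2}$$
the bound on $\psi$ shows that (4.1) holds, with $\varepsilon=1/8$, for the density
$$q(\omega)=\min\Big\{1,\ Ck\Big(\frac{\log^4p}p+\frac{\log p}{|\omega|^2}\Big)\Big\},\qquad q(0)=1. \tag{4.3}$$
This density depends only on $k$ and $p$, and gives $O(k\log^4p)$ expected samples. Its inverse-square shape is familiar from non-blind imaging [12].

We now turn to the formulations of [17].

**Corollary 4.5.** *Let $A$ be a $(k,1/8)$-blind isometry for $x$. Let $(x',W,B)$ be any triple, and let $\gamma$ be the response of its light rows. Then*
$$\Big(\sum_\omega\gamma(\omega)|\hat x'(\omega)-\hat x(\omega)|^2\Big)^{1/2}\le\frac3{\sqrt\delta}\Big(\|WX'-B\|_F+\sqrt n\,\|W\|\,\|F_\Omega(x'-x)\|\Big).$$
*If $W$ is invertible, $\|B\|_0\le nk$, and both residuals vanish, then $\hat x'=\hat x$ outside the zero set of $\gamma$. This set has fewer than $2\sqrt{np}$ elements.*

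Thus $k=\lceil s/n\rceil$ governs uniqueness in (P1) and (P2). A zero-residual solution is the true image whenever the zeros of its $\gamma$ have been sampled. Otherwise, measuring those few frequencies completes the recovery. By Proposition 2.1(i), the exception cannot be dropped. The inequality applies to every iterate of the algorithms in [17], including those near poor critical points, and (2.2) shows where the weight $\gamma$ is large.

The next two theorems give complete recovery.

**Theorem 4.6.** *Let $K=\lceil16nk\log(1+\zeta^{-2})\rceil$, and let $A$ be a $(K,1/8)$-blind isometry for $x$. Then the output of Algorithm B1 satisfies*
$$\|x'-x\|\le C\big(\mathcal E_k(x)+\kappa\|e\|+\kappa\zeta\|y\|\big).$$

The order in which pixels are added does not matter, so the greedy descent has no bad stopping points. Algorithm B2 removes both the factor $n$ and the dependence on the accuracy from the sample count.

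**Theorem 4.7.** *Let $k\ge2n$, and let $A$ be a $(10k,1/8)$-blind isometry for $x$. With probability at least $1-p^{-2}$ over its own choices, Algorithm B2 satisfies*
$$\|x^t-x\|\le\max\big\{2^{-t}r_0,\ C(\mathcal E_k(x)+\kappa\|e\|)\big\}\quad\text{for all }t\ge0. \tag{4.4}$$

Combining Theorems 4.3 and 4.7 with Proposition 4.4 gives the following.

**Corollary 4.8.** *Let $x$ have range $R$ and variation $\Lambda$, and let $k$ satisfy (4.2). Draw the mask from (4.3), independently of $x$. Then (4.4) holds with probability at least $1-3p^{-2}$. In particular, if $\mathcal E_k(x)=0$ and $e=0$, then Algorithm B2 converges linearly to the true image from $O(k\log^4p)$ expected Fourier samples.*

This count is optimal up to logarithms, because $k$ free coefficients require $k$ samples even when the filter and the support are known.

Finally, we remove all assumptions on the image.

**Theorem 4.9.** *For every image $x$, with probability at least $0.9$, the output of Algorithm B3 satisfies*
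$$\sigma_L(\hat x'-\hat x)\le C\big(\mathcal E_k(x)+\zeta\|x\|\big),\qquad L=\lceil Cn^2J/\delta_0\rceil .$$
*The expected number of samples in $\Theta$ is at most $Ck\log(ep/k)\log(2n\kappa/\zeta)$.*

When $n$, $\kappa$, $\zeta$ and $k/p$ are fixed, neither the sampled fraction nor the number $L$ of excluded frequencies depends on $p$. This is the scaling regime suggested by the experiments of [17].

## 5. Conclusions

We have shown that a sparsifying filter bank can be learned from undersampled k-space essentially as well as from the image itself. For a broad class of images, this takes the classical non-blind number of samples. The result yields uniqueness statements and error bounds for transform-based blind compressed sensing, and algorithms that recover the image without an initial guess. Masks made of whole k-space lines, and exact recovery at a fixed undersampling factor, remain to be studied.

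## Appendix A. Proofs

### A.1. Proof of Theorem 4.3

We use four standard facts.

- **(T1)** [7, Theorem 12.31] Draw $m\ge C\varepsilon^{-2}k\log^4p$ rows of $F$ independently and uniformly, and scale them by $\sqrt{p/m}$. With probability at least $1-p^{-\log^3p}$, the restricted isometry constant of order $k$ is at most $\varepsilon$.
- **(T2)** [15, Theorem 6.2.1] For $N\ge d\ge2$, any $N$ real polynomials of degree at most 2 in $d$ variables have at most $(100N/d)^d$ sign patterns.
- **(T3)** [23, Lemma 2.3.7] Let $Z_\omega(f)$ be independent real processes with $\operatorname{Var}\sum_\omega Z_\omega(f)\le2\tau^2$ for each $f$. Let $\epsilon_\omega$ be independent random signs. Then
$$\mathbb P\Big(\sup_f\Big|\sum_\omega(Z_\omega-\mathbb EZ_\omega)(f)\Big|>4\tau\Big)\le4\,\mathbb P\Big(\sup_f\Big|\sum_\omega\epsilon_\omega Z_\omega(f)\Big|>\tau\Big).$$
- **(T4)** [3, Theorem 6.10] A convex $a$-Lipschitz function of independent signs exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(8a^2)}$.

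Let $\xi_\omega$ be the indicator of $\omega\in\Omega$, so that $D=F^H\operatorname{diag}(\xi_\omega/q(\omega)-1)F$. If $q\equiv1$, there is nothing to prove. We may therefore assume $p\ge\delta p\ge C\varepsilon^{-2}k\log^4p$. Put $\varepsilon_0=\varepsilon/100$.

We first control $D$ on sparse vectors, then on clipped filter outputs, and finally split $w*x-b$ into these two parts.

**Lemma A.1.** *With probability at least $1-p^{-4}$, we have $|\langle z,Dz'\rangle|\le\varepsilon_0$ for all $3k$-sparse unit vectors $z,z'$.*

*Proof.* Let $\phi(D)$ be the supremum in question, which is convex in $D$. Let $N_\omega$ be independent Poisson variables of mean $\delta$, and let $D'=F^H\operatorname{diag}(N_\omega/\delta-1)F$. Given $m=\sum_\omega N_\omega$, this is the sampling model of (T1). Moreover, $|m/(\delta p)-1|\le\varepsilon_0/8$ except with probability $2e^{-c\varepsilon^2\delta p}$. By (T1) with order $6k$, we get $\phi(D')\le\varepsilon_0/2$ except with probability $p^{-20}$.

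Since $1-e^{-\delta}\le q(\omega)$, we can couple the variables so that $N_\omega>0$ implies $\xi_\omega=1$. Then $\mathbb E[D'\mid\xi]=D$. Also, $\mathbb E\|D'\|^2\le p/\delta\le p^2$. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\big(\phi(D)-\varepsilon_0/2\big)_+\le\mathbb E\big(\phi(D')-\varepsilon_0/2\big)_+\le p^{-9}.$$
Markov's inequality finishes the proof. ∎

The next bound does not depend on the dynamic range of $x$. This is what allows exact recovery.

**Lemma A.2.** *For every $x$, the set $\{\operatorname{clip}(w*x)\}$ is a union of at most $p^{Cn}$ sets of $\ell_\infty$ diameter at most $p^{-2}$.*

*Proof.* Let $N=\lceil Cp^2\rceil$. Cut $\mathbb C$ by $N$ equally spaced lines through $0$ and by the circles of radii $1/N,2/N,\dots,1$. Points with the same sign pattern for these curves have clips within $p^{-2}$ of each other. The patterns of all entries of $w*x$ are determined by $2Np$ polynomials of degree at most 2 in the $2n$ real coordinates of $w$. Apply (T2). ∎

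Let $\mathcal G$ consist of the vectors $g/\|g\|$ with $g=\operatorname{clip}(w*x)$ and $\|g\|^2\ge k$.

**Lemma A.3.** *With probability at least $1-p^{-2}$, the quantities $|\langle g,Dg\rangle|$, $|\langle z,Dg\rangle|$ and $|\langle z,Dz'\rangle|$ are at most $5\varepsilon_0$ for all $g\in\mathcal G$ and all $3k$-sparse unit vectors $z,z'$.*

*Proof.* Only frequencies with $q(\omega)<1$ contribute to $D$, and all sums below run over them. By (4.1), every $g\in\mathcal G$ satisfies
$$|\hat g(\omega)|^2\le q(\omega)/\Gamma\quad\text{at these frequencies, where }\Gamma=C\varepsilon^{-2}n\log p. \tag{A.1}$$
By Lemma A.2, $\mathcal G$ contains a $1/p$-net $\mathcal N$ of size $p^{C'n}$, where $C'$ does not depend on the constant in $\Gamma$.

The sum $\langle g,Dg\rangle=\sum(\xi_\omega/q(\omega)-1)|\hat g(\omega)|^2$ has terms bounded by $1/\Gamma$ and variance at most $1/\Gamma$. By Bernstein's inequality, $|\langle g,Dg\rangle|\le\varepsilon_0$ on $\mathcal N$ except with probability $2|\mathcal N|e^{-c\varepsilon^2\Gamma}\le p^{-4}$. Call a mask *good* if this bound and that of Lemma A.1 both hold.

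For fixed $g$ and $z$, (A.1) shows that $\operatorname{Re}\langle z,Dg\rangle$ has variance at most $1/\Gamma$. Define $f_g$ by $\hat f_g(\omega)=\epsilon_\omega\xi_\omega\hat g(\omega)/q(\omega)$ where $q(\omega)<1$, and by zero elsewhere. By (T3),
$$\mathbb P\Big(\max_{\mathcal N}\|H_{3k}(Dg)\|>4\varepsilon_0\Big)\le4\,\mathbb P\Big(\max_{\mathcal N}\|H_{3k}(f_g)\|>\varepsilon_0\Big).$$

Fix a good mask. Each entry of $f_g$ is a random-sign sum whose squared coefficients total at most $\|Ag\|^2/(\delta p)\le2/(\delta p)$. Hence
$$\mathbb E_\epsilon\|H_{3k}(f_g)\|\le C\sqrt{k\log p/(\delta p)}\le\varepsilon_0/2 .$$
As a function of the signs, $\|H_{3k}(f_g)\|$ is convex. By (A.1), its squared Lipschitz constant is at most
$$\sup_z\sum\frac{\xi_\omega|\hat g(\omega)|^2|\hat z(\omega)|^2}{q(\omega)^2}\le\frac1\Gamma\sup_z\|Az\|^2\le\frac2\Gamma .$$
By (T4), the maximum over $\mathcal N$ exceeds $\varepsilon_0$ with conditional probability at most $|\mathcal N|e^{-c\varepsilon^2\Gamma}\le p^{-4}$.

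The total failure probability is at most $14p^{-4}\le p^{-2}$. Finally, $\|D\|\le1/\delta$, so passing from $\mathcal N$ to $\mathcal G$ costs at most $2/(\delta p)\le\varepsilon_0$. ∎

*Proof of Theorem 4.3.* Let $v=w*x$ and $u=v-b$, with $\|b\|_0\le k$. If $v$ has fewer than $2k$ nonzeros, then $u$ is $3k$-sparse and Lemma A.3 applies directly.

Otherwise, rescale $(w,b)$ so that the $2k$th largest modulus of $v$ is 1, and let $g=\operatorname{clip}(v)$. We have $\|g\|^2=2k+\sigma_{2k}(v)^2$ and $\sigma_k(v)^2\ge k+\sigma_{2k}(v)^2$. Thus
$$2k\le\|g\|^2\le2\sigma_k(v)^2\le2\|u\|^2 .$$
The vector $z=u-g$ is $3k$-sparse, and $\|g\|+\|z\|\le4\|u\|$. Lemma A.3 gives $|\langle u,Du\rangle|\le80\varepsilon_0\|u\|^2$ and $\|H_{2k}(Du)\|\le20\varepsilon_0\|u\|$. ∎

### A.2. Proofs of Proposition 4.4 and Corollary 4.5

*Proof of Proposition 4.4.* Cut each axis into arcs with lengths in $[R,2R)$, and group the pixels by their positions within the arcs. This gives at most $4R^2$ classes, each consisting of independent patches. Write $g=\operatorname{clip}(w*x)$. For a class $U$ and a frequency $\omega$, let
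$$Z=\sup_w\Big|\sum_{j\in U}(g_j-\mathbb Eg_j)e^{-2\pi\mathrm i\,\omega\cdot j/M}\Big| .$$
Symmetrize, condition on $x$, and apply Lemma A.2 with the maximal inequality for random-sign sums. This gives $\mathbb EZ\le C\sqrt{|U|n\log p}$. Changing one patch changes $Z$ by at most 2. By the bounded differences inequality, $Z\le C\sqrt{|U|n\log p}$ for all $U$ and $\omega$, except with probability $p^{-2}$. Since $\sum_U\sqrt{|U|}\le2R\sqrt p$, we obtain
$$|\hat g(\omega)-\mathbb E\hat g(\omega)|\le CR\sqrt{n\log p}\quad\text{for all }w\text{ and }\omega.$$
Summation by parts along axis $a$ gives $|1-e^{-2\pi\mathrm i\omega_a/M}|\,|\mathbb E\hat g(\omega)|\le\Lambda/M$. The first factor is at least $4|\omega_a|/M$, so $|\mathbb E\hat g(\omega)|\le\Lambda/(4|\omega|)$. This proves the bound on $\psi$.

For the last claim, consider a horizontal or vertical run of patches inside one region. Along it, $\mathbb Eg$ is an average of functions $\operatorname{clip}(\Phi(t))$, where $\Phi$ is a complex polynomial of degree at most $d$ in a real variable. The equation $\operatorname{Re}\operatorname{clip}\Phi=\tau$ implies $\operatorname{Re}\Phi=\tau$ or $(\operatorname{Re}\Phi)^2=\tau^2|\Phi|^2$. It therefore has at most $3d$ solutions for almost every $\tau\in[-1,1]$. The same holds for the imaginary part, so the run contributes at most $12d$ to the variation. There are at most $2N_\partial$ runs. At most $4N_\partial$ other differences remain, each of modulus at most 2. ∎

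*Proof of Corollary 4.5.* For a light row, let $h_i=w_i*x'-b_i$. The blind isometry gives
$$\|w_i*(x'-x)\|\le\|h_i\|+\sqrt{8/7}\,\|A(w_i*(x-x')+h_i)\|\le\frac3{\sqrt\delta}\big(\|h_i\|+\|\tilde w_iF_\Omega(x'-x)\|\big).$$
Take the $\ell_2$ norm over the light rows, and use $\sum_i|\tilde w_i|^2\le n\|W\|^2$.

If $\|B\|_0\le nk$, some row is light. If $W$ is invertible, that filter is nonzero. Its transfer function is a nonzero bivariate polynomial of total degree at most $2(\ell-1)$, evaluated on an $M\times M$ grid. By the Schwartz–Zippel lemma, it has at most $2(\ell-1)M<2\sqrt{np}$ zeros there. ∎

### A.3. Analysis of the Common Steps

**Lemma A.4.** *Let $A$ be a $(K,1/8)$-blind isometry for $x$. For a $2\kappa$-admissible bank with $K$-sparse codes and misfit $\rho$, the image (3.2) satisfies $\|x'-x\|\le2\rho+4\kappa\|e\|$.*

*Proof.* The error on $\Omega$ has norm at most $\|e\|$. Off $\Omega$ we have $\gamma\ge1$, so the Cauchy–Schwarz inequality gives
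$$|\hat x'(\omega)-\hat x(\omega)|^2\le\sum_i|\hat b_i(\omega)-\tilde w_i(\omega)\hat x(\omega)|^2. \tag{A.2}$$
By (2.1) and the blind isometry, $(\sum_i\|w_i*x-b_i\|^2)^{1/2}\le\sqrt{8/7}\,(\rho+2\kappa\|e\|)$. ∎

**Lemma A.5.** *Let $A$ be a $(K,1/8)$-blind isometry for $x$, and let $v=w*x$. The iterates (3.1) satisfy*
$$\|v-b^l\|\le4^{-l}\|v\|+4\sigma_K(v)+4\|\tilde we\| .$$

*Proof.* Let $z=H_K(v)$, and let $U$ be the union of the supports of $z$ and $b^l$. We have $b^l=H_K(h)$, where $h=v+D(v-b^{l-1})+A^H(\tilde we)$. Since $\|(h-b^l)_U\|\le\|(h-z)_U\|$, it follows that $\|b^l-z\|\le2\|(h-z)_U\|$. Hence
$$\|v-b^l\|\le3\sigma_K(v)+2\|H_{2K}(D(v-b^{l-1}))\|+2\|H_{2K}(A^H(\tilde we))\|. \tag{A.3}$$
The middle term is at most $\frac14\|v-b^{l-1}\|$. Splitting a $2K$-sparse vector in two shows that $A$ has norm at most $3/2$ on such vectors. The last term is therefore at most $3\|\tilde we\|$. Iterating gives the claim. ∎

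Inequalities (A.2) and (A.3) do not use the blind isometry.

### A.4. Proof of Theorem 4.6

If $y=0$, then $\|x\|\le2\|e\|$ and we are done. Otherwise, $\|Y\|_F^2=n\|y\|^2$ gives $\det\Sigma_\emptyset\le(\|y\|^2+\lambda)^n$, while $\det\Sigma_S\ge\lambda^n$ always. Each added pixel lowers $\log\det\Sigma_S$ by at least $1/(16k)$. Thus the final set has $|S|\le K$.

If $\Pi_Sa_j\ne0$, adding $j$ is a rank-one update, and
$$\frac{\det\Sigma_{S\cup\{j\}}}{\det\Sigma_S}=1-\frac{\|\Sigma_S^{-1/2}Y^H\Pi_Sa_j\|^2}{\|\Pi_Sa_j\|^2}.$$
Fix any nonzero filter $w$. Put $v=w*x$, $h=\Pi_SYw$ and $\varrho^2=w^H\Sigma_Sw=\|h\|^2+\lambda\|w\|^2$. The stopping rule and the bound $\|a_j\|^2\le9/8$ imply
$$|\langle a_j,h\rangle|^2\le\frac98\cdot\frac{\varrho^2}{16k}\quad\text{for all }j. \tag{A.4}$$

Let $z=H_k(v)$, and let $b$ be the least squares code for $w$ on $S$. Then $h=A(v-b)+\tilde we$, so
$$\|z_{S^c}\|\le\|v-b\|\le\sqrt{8/7}\,(\varrho+\|\tilde we\|).$$
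Because $h$ is orthogonal to the columns indexed by $S$,
$$\|h\|^2=\langle h,Yw\rangle=\langle h,Az_{S^c}\rangle+\langle h,A(v-z)+\tilde we\rangle .$$
We bound the first term by (A.4) and $\|z_{S^c}\|_1\le\sqrt k\|z_{S^c}\|$, and the second by the blind isometry. This gives
$$\varrho^2\le\tfrac13\varrho(\varrho+\|\tilde we\|)+\varrho\big(\sqrt{9/8}\,\sigma_k(v)+\|\tilde we\|+\sqrt\lambda\|w\|\big).$$
Hence every filter satisfies
$$(w^H\Sigma_Sw)^{1/2}\le2\big(\sigma_k(w*x)+\|\tilde we\|+\sqrt\lambda\|w\|\big).$$
Take the $\ell_2$ norm over an arbitrary $\kappa$-admissible bank, and then the infimum. The bank chosen in Step 2 thus has misfit at most $2(\mathcal E_k(x)+\kappa\|e\|+\kappa\zeta\|y\|)$. Lemma A.4 completes the proof. ∎

### A.5. Proof of Theorem 4.7

The following lemma shows that one trial approximates any given good filter with a probability that does not depend on $r$. Its leverage estimate follows an argument of Cohen et al. [4].

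**Lemma A.6.** *Suppose that $\|x^t-x\|\le r$. Let $u$ be a unit filter with $\sigma_k(u*x)\le4\sqrt n\,r$, and let $0<\eta\le1$. With probability at least $\frac12e^{-2n}(\eta^2/(144n))^n$, one trial of Algorithm B2 draws a filter $u'$ with*
$$\|u'-u\|\le\eta,\qquad\sigma_{10k}(u'*x)\le\sigma_k(u*x)+4\sqrt n\,\eta r .$$

*Proof.* Let $S$ index $k$ largest entries of $u*x^t$. Then $\|(u*x^t)_{S^c}\|\le5\sqrt n\,r$. The event $T\cap S=\emptyset$ has probability $(1-n/k)^k\ge e^{-2n}$, and we condition on it. The other pixels are still sampled independently, so $\mathbb EQ(u)\le26n$.

For $j\notin S$, define
$$\tau_j=\sup_{d\ne0}\frac{|(d*x^t)_j|^2}{\theta r^2Q(d)},$$
and define $\tau_j^-$ in the same way with $j$ removed from $T$. Then $\tau_j\le\tau_j^-$, and $\tau_j^-$ is independent of whether $j\in T$. For $j\in T$, the Sherman–Morrison formula gives $\tau_j=\tau_j^-/(1+\tau_j^-)$. Also $\sum_{j\in T}\tau_j\le n$, since these are leverage scores in dimension $n$. Therefore
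$$n\ge\theta\,\mathbb E\sum_{j\notin S}\frac{\tau_j^-}{1+\tau_j^-}\ge\frac\theta2\,\mathbb E\sum_{j\notin S}\min(1,\tau_j).$$
By Markov's inequality, with conditional probability at least $1/2$,
$$Q(u)\le104n\quad\text{and}\quad\sum_{j\notin S}\min(1,\tau_j)\le8k .$$

On this event, the set $\{u':Q(u'-u)\le\eta^2\}$ lies in $\{Q\le144n\}$ and has relative volume $(\eta^2/(144n))^n$. Suppose that $u'$ falls in it, and let $d=u'-u$, so that $\|d\|\le\eta$. The set $S'=S\cup\{j\notin S:\tau_j>1\}$ has at most $9k$ elements, and
$$\|(d*x^t)_{S'^c}\|^2\le\theta r^2\eta^2\cdot8k=8n\eta^2r^2 .$$
Since $\|d*(x-x^t)\|\le\sqrt n\,\eta r$, we get $\sigma_{9k}(d*x)\le4\sqrt n\,\eta r$. Finally, $\sigma_{10k}(u'*x)\le\sigma_k(u*x)+\sigma_{9k}(d*x)$. ∎

Let $\Delta=\mathcal E_k(x)+\kappa\|e\|$, and let $\rho_t$ be the misfit of the bank that produces $x^t$. The list only grows, so $\rho_t$ is nonincreasing and at most $\|y\|$.

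**Lemma A.7.** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. If $\|x^t-x\|\le r$ and $\Delta\le c_0r$, then $\rho_{t+1}\le r/8$, except with conditional probability $2^{-t-1}p^{-2}$.*

*Proof.* Take a $\kappa$-admissible bank $\{\sqrt{c_i}u_i\}$, with unit filters $u_i$, such that $\sum_ic_i\sigma_k(u_i*x)^2\le(2c_0r)^2$. By Carathéodory's theorem for cones, applied to the response together with this sum, we may assume that it has at most $4n$ filters. Note that $\sum_ic_i\le\kappa^2$.

Discard the filters with $\sigma_k(u_i*x)>4\sqrt n\,r$. Their weights total at most $1/(16n)$, so the response drops by at most $1/16$.

Apply Lemma A.6 with $\eta=c_0/(\kappa\sqrt n)$. The number of trials ensures that, outside the stated probability, each remaining $u_i$ has a corresponding $u_i'$ in the list. Replacing every $u_i$ by $u_i'$ changes the square root of the response by at most $\kappa\sqrt n\,\eta=c_0$. Hence $\{\frac43\sqrt{c_i}u_i'\}$ is $2\kappa$-admissible.

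The number $l$ of coding steps satisfies $4^{-l}\le2^{-t}\eta$, and $\|u_i'*x\|\le2\sqrt n\,r_0$. By Lemma A.5 and (2.1), the code $b_i'$ computed for $u_i'$ satisfies
$$\|\tilde u_i'y-Ab_i'\|\le C\big(\sigma_k(u_i*x)+\sqrt n\,\eta r+\|\tilde u_i'e\|\big),$$
where $C$ does not depend on $c_0$. Summing squares with the weights $\frac{16}9c_i$ gives $\rho_{t+1}\le Cc_0r$. This is at most $r/8$ when $c_0$ is small. ∎

*Proof of Theorem 4.7.* Let $r_t=2^{-t}r_0$, and let $t_*\le\infty$ be the first $t$ with $\Delta>c_0r_t$. We have $\|x^0-x\|\le r_0$. For $t<t_*$, Lemmas A.7 and A.4 give, by induction,
$$\|x^{t+1}-x\|\le r_t/4+4c_0r_t\le r_{t+1}.$$
The failure probabilities sum to at most $p^{-2}$.

If $1\le t_*<\infty$, then $\rho_t\le\rho_{t_*}\le r_{t_*}/4\le C\Delta$ for all $t\ge t_*$. If $t_*=0$, then $\rho_t\le\|y\|\le2r_0+\|e\|\le C\Delta$ for all $t\ge1$. In both cases, Lemma A.4 gives $\|x^t-x\|\le C\Delta$ for $t>t_*$. ∎

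### A.6. Proof of Theorem 4.9

Let $A_l$ and $D_l$ be the operators of $\Omega_l$. For a net point $u$, let $b(u)$ be its final code, and put $h_u=u*x-b(u)$. We first show that the optimal misfit is small, and then that it controls the error.

**The optimal misfit.** Fix a vector $z$, symmetrize $D_lz$, and condition on $\Omega_l$. The entries are then sub-Gaussian with variance parameter $\|A_lz\|^2/(\delta_0p)$. Among any $p$ such variables, the $2k$ largest squared moduli have expected sum at most $Ck\log(ep/k)$ times that parameter. Since $\mathbb E\|A_lz\|^2=\|z\|^2$, the choice of $\delta_0$ gives
$$\mathbb E\|H_{2k}(D_lz)\|^2\le\|z\|^2/16 .$$
Step $l$ uses a mask independent of $b^{l-1}$. Hence (A.3) and Minkowski's inequality yield
$$(\mathbb E\|h_u\|^2)^{1/2}\le6\sigma_k(u*x)+\eta\sqrt n\,\|x\| .$$
Moreover, $\mathbb E\|A_0h_u\|^2=\mathbb E\|h_u\|^2$, because $h_u$ is independent of $\Omega_0$.

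Take any $\kappa$-admissible bank $\{\sqrt{c_i}u_i\}$ with unit $u_i$, and move each $u_i$ to a nearest net point. The square root of the response changes by at most $\kappa\sqrt n\,\eta\le1/4$, and each $\sigma_k(u_i*x)$ changes by at most $\eta\sqrt n\|x\|$. After scaling by $4/3$, the new bank is feasible in the weighting step. The optimal misfit $\rho$ therefore satisfies
$$(\mathbb E\rho^2)^{1/2}\le8\mathcal E_k(x)+3\zeta\|x\| .$$
By Markov's inequality, $\rho\le C(\mathcal E_k(x)+\zeta\|x\|)$ with probability at least $0.95$.

**Validation.** Condition on $\Omega_1,\dots,\Omega_J$, and let $L_0=\lceil CnJ/\delta_0\rceil$. For a net point $u$, order the frequencies by decreasing $|\hat h_u|$. Apply the Chernoff bound to the initial segments of lengths $2^iL_0$, $i\ge0$. Except with probability $2e^{-\delta_0L_0/8}$, every initial segment of length $N\ge L_0$ then contains at least $\delta_0N/4$ points of $\Omega_0$. Applying this to the level sets of $|\hat h_u|^2$ and integrating over the level gives
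$$\sigma_{L_0}(\hat h_u)\le2\|A_0h_u\| .$$
By a union bound, this holds for the whole net with probability at least $0.95$.

The selected bank has at most $4n$ filters. For each of them, exclude the $L_0$ frequencies at which $|\hat h_u|$ is largest. Summing (A.2) over the remaining unsampled frequencies gives $\sigma_{4nL_0}(\hat x'-\hat x)\le2\rho$. ∎
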